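\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\blacksquare$\\}

\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathbb{G}}
\def\HH{\mathcal{H}}
\def\WW{\mathcal{W}}
\def\bs{\boldsymbol{\sigma}}
\def\rp{\rho_{\rm per}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Necessary and sufficient conditions for the strong delay-independent stability of linear impulsive and switched systems with constant delays in the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
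\maketitle

\begin{abstract}
Strong delay-independent stability, meaning stability for all delays that survives small perturbations of the flow matrices, is characterized for linear impulsive and switched systems with finitely many modes and any number of constant delays in the flow. No positivity is assumed. The dwell-times range over an interval that is not reduced to a point, a setting that also covers minimum dwell-time constraints and, in the absence of jumps, arbitrary switching. The property is shown to hold if and only if the system without its delayed terms is stable and some finite cascade of independently switched, delay-free copies of it has gain less than one. It is also equivalent to the $L_1$-gain from an additive input to the state being bounded uniformly in the delays. When the system without delayed terms is stable, the growth rate $\hat\rho$ of the cascade gains is an exact threshold: the system is stable for all delays if $\hat\rho<1$, and a periodic signal destabilizes it for some delays if $\hat\rho>1$. For a single delay $h$, the worst-case exponent then satisfies $h\lambda(h)\to\log\hat\rho$ as $h\to\infty$. The main tool is a new Berger--Wang formula for a family of noncompact input/output operators. For time-invariant systems, the criterion reduces to the classical frequency-sweeping test.
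\end{abstract}

\section{Introduction}

The delay-independent stability problem asks whether a system is stable for all values of its delays. It is well understood for the time-invariant equation $\dot x(t)=Ax(t)+\sum_iG_ix(t-h_i)$. Up to boundary cases, the answer is positive exactly when $A$ is Hurwitz stable and
\begin{equation}\label{eq:sweep}
\sup_{\omega\in\R,\ |\theta_1|=\dots=|\theta_m|=1} r\Big((\mathrm{j}\omega I-A)^{-1}\sum_{i=1}^m\theta_iG_i\Big)<1,
\end{equation}
where $r$ is the spectral radius; see \cite{Kamen,HIT,ChenLatchman,Yanchuk}. Bliman \cite{Bliman} obtained a nonconservative hierarchy of conditions by iterating the delay loop, and the spectrum for large delays is described in \cite{LWY}. These results rest on the characteristic equation, which impulsive and switched systems do not have.

Briat \cite{Briat} studied the problem for positive impulsive and switched systems under dwell-time constraints. He treated the delays as uncertainties and derived sufficient scaled small-gain conditions for stability and $L_1/\ell_1$ performance. He also identified the obstacle to going further: timer-dependent scalings, which reduce the conditions to those of the zero-delay system, commute with the delay when the dwell-time sequence repeats with a period dividing the delay, but not in general. This leaves open what the exact condition is, whether an input/output argument can reach it, and what can be said without positivity.

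Other sufficient conditions may be found in \cite{SonNgoc,ZhangBraverman}. Converse Lyapunov--Krasovskii theorems exist for switched systems with a given bound on the delays \cite{HMS}, and Berger--Wang formulas exist for delay-free impulsive systems \cite{CDHMS}. The closest exact result known to us is due to Chitour, Mazanti and Sigalotti \cite{CMS}, who extended the Hale--Silkowski criterion to difference equations under arbitrary switching by expanding the solutions along lattice paths. Their equations contain no differential part and no dwell-time constraint. To our knowledge, no counterpart of \eqref{eq:sweep} is available for general switched or impulsive differential equations.

The objective of this paper is to provide one, under Assumption \ref{ass} below. The left-hand side of \eqref{eq:sweep} is replaced by the growth rate $\hat\rho$ of the gain of a cascade of delay-free copies of the system, each driven by its own signal. That $\hat\rho<1$ is sufficient is a small-gain argument. The converse is the difficult part. A cascade with a large gain only yields a transient amplification, for delays that grow with the length of the cascade. Without positivity, successive amplifications may cancel. For matrices, the Berger--Wang formula \cite{BergerWang} turns large norms into large eigenvalues. Here the operators are not compact, and the formula can fail even for a pair of noncompact operators; see \cite[Section 1]{Morris}.

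The first part of the paper proves that the formula nevertheless holds in our setting. A cascade is written as a periodic one plus a sum of differences of cascades whose signals disagree on a short interval only. These differences are compact. Their products are then wound around a circle in such a way that their traces become, exactly, signed sums of traces of periodic delay systems.

The second part applies this formula to the delay system. The commutation observed in \cite{Briat}, a restriction there, is used here to construct unstable solutions. We obtain the exact stability threshold, the asymptotics of the exponent for a single large delay, and the worst-case $L_1$-gain. The resulting characterization is Theorem \ref{th:main}.\\

\noindent\textbf{Notations.} Function spaces consist of $\mathbb{C}^n$-valued functions, and $\|\cdot\|_p$ denotes the $L_p$-norm or the induced norm. The Hilbert--Schmidt norm is $\|\cdot\|_{HS}$, the unit circle is $\mathbb{T}$, and $\mathbf{1}$ is the vector of ones. The letter $C$ stands for constants that may change from line to line.\\

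\noindent\textbf{Outline.} Section \ref{sec:prel} defines the system and its cascades. The Berger--Wang formula is proved in Section \ref{sec:BW}. Stability and performance conditions are derived in Section \ref{sec:delay}, which also contains examples.

\section{Preliminaries}\label{sec:prel}

\subsection{The system}

A \emph{signal} is a sequence $(t_k,q_k)_{k\in\Z}$ of impulse times and modes. The modes belong to a finite set $\mathcal{Q}$, the dwell-times $t_{k+1}-t_k>0$ belong to $[\Tmin,\Tmax]$, and $t_k\to\pm\infty$ as $k\to\pm\infty$. We identify a signal with the function $\sigma(t)=(q_k,t-t_k)$, $t\in(t_k,t_{k+1}]$. Time shifts of signals are signals. We consider the system
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
\dot x(t)&=&A(\sigma(t))x(t)+\displaystyle\sum_{i=1}^mG_i(\sigma(t))x(t-h_i)+w(t),\quad t\ne t_k,\\
x(t_k^+)&=&J_{q_k,q_{k-1}}x(t_k),\\
x(s)&=&\phi(s),\quad s\in[-\max_ih_i,0],
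\end{array}
\end{equation}
where the matrices are real and $n\times n$, $h\in\R_{\ge0}^m$, and $\phi$ is bounded and measurable. The following is assumed throughout.

\begin{assumption}\label{ass}
The functions $A$ and $G_i$ are continuous on $\mathcal{Q}\times[0,\Tmax]$, and $0\le\Tmin<\Tmax<\infty$. If $\Tmin=0$, all the jump matrices are equal to $I$.
\end{assumption}

\begin{remark}
Switched systems correspond to timer-independent matrices and identity jumps. Since a mode may be repeated, the range $[\bar T,2\bar T]$ describes the minimum dwell-time $\bar T$, and $\Tmin=0$ describes arbitrary switching. An impulsive system with minimum dwell-time $\bar T$ whose matrices are constant for timer values above $\bar T$, as in \cite{Briat}, is covered by adding a mode that carries these constant matrices and is entered with an identity jump.
\end{remark}

Let $\lambda(h)$ be the infimum of the numbers $\lambda$ for which there is a $C$ such that $|x(t)|\le Ce^{\lambda t}\sup|\phi|$ for all $t\ge0$, $\sigma$ and $\phi$, when $w=0$. The system is \emph{stable} for the delays $h$ if $\lambda(h)<0$. For a $P$-periodic signal, a \emph{Floquet solution} is a nonzero complex solution on $\R$, with $w=0$, such that $x(t+P)=zx(t)$ for some $z\neq0$. Its \emph{exponent} $P^{-1}\log|z|$ is at most $\lambda(h)$.

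\begin{lemma}\label{lem:glue}
There is a $g\ge1$ such that the following holds for all signals $\sigma,\sigma'$ and all $t$.
\begin{enumerate}[(a)]
\item If $\sigma(t)=\sigma'(t)$, the function equal to $\sigma$ up to $t$ and to $\sigma'$ afterwards is a signal.
\item Some signal equals $\sigma$ on $(-\infty,t]$ and $\sigma'$ on $[t+g,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the two signals have the same mode at $t$ and the same last impulse time before $t$. For (b), complete the dwell interval of $\sigma$ containing $t$ and that of $\sigma'$ containing $t+g$. The remaining gap has length at least $g-2\Tmax$. It can be filled when $g$ is large because the intervals $[k\Tmin,k\Tmax]$, $k\ge1$, cover a half-line.
\end{proof}

Hence a signal can be prescribed independently on finitely many intervals with mutual distances at least $g$. The same holds on $\R/P\Z$ for $P$-periodic signals.

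\subsection{Delay-free cascades}

The \emph{nominal system} is \eqref{eq:sys} with all $G_i=0$. Its transition matrix $\Phi_\sigma(t,s)$ maps $x(s)$ to $x(t)$. Until the end of Section \ref{sec:BW}, the nominal system is assumed to be stable, so that $|\Phi_\sigma(t,s)|\le c_0e^{-4\alpha(t-s)}$ for some $c_0,\alpha>0$, all $\sigma$ and all $t\ge s$. Let
$$\kappa_{\sigma,i}(t,s):=\Phi_\sigma(t,s)G_i(\sigma(s))\ \text{ for } s\le t,\qquad \kappa_{\sigma,i}(t,s):=0\ \text{ for } s>t.$$
This matrix depends only on the restriction of $\sigma$ to $[s,t]$. The loop operator of \eqref{eq:sys} is
\begin{equation}\label{eq:K}
(K_{\sigma,h}f)(t):=\sum_{i=1}^m\int_\R\kappa_{\sigma,i}(t,s)f(s-h_i)\,ds.
\end{equation}

Let $\G:=\Z^{m-1}\times\R$, with the product of the counting and Lebesgue measures, and write $|y|$ for the $\ell_1$-norm of $y\in\G$. Let $e_1,\dots,e_{m-1}$ be the standard basis of $\Z^{m-1}$ and set $e_m:=0$. For a single delay, $\G=\R$.

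\begin{definition}
A \emph{layer} is a family $\bs=(\sigma_\nu)_{\nu\in\Z^{m-1}}$ of signals, viewed as a function on $\G$. It acts by
$$(\Lambda_{\bs}f)(\nu,t):=\sum_{i=1}^m\int_\R\kappa_{\sigma_\nu,i}(t,s)f(\nu-e_i,s)\,ds.$$
A \emph{cascade} of length $N$ is a product $\Lambda_{\bs_N}\cdots\Lambda_{\bs_1}$ with arbitrary layers. The set of these cascades is $\WW_N$, and $\gamma_{N,p}:=\sup_{W\in\WW_N}\|W\|_p$.
\end{definition}

When $m=1$, $\gamma_{N,p}$ is the worst-case $L_p$-gain from $x_0$ to $x_N$ of the delay-free system
$$\dot x_k=A(\sigma_k)x_k+G_1(\sigma_k)x_{k-1},\qquad k=1,\dots,N,$$
where each $x_k$ jumps according to its own signal $\sigma_k$.

We write $W(y,y')$ for the kernel of a cascade, which is defined at every point by composing the kernels of the layers. The latter are bounded by $Ce^{-4\alpha|y-y'|}$. Since $e^{-\alpha|\cdot|}$ is bounded and integrable, there is a $c_1$ such that
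\begin{equation}\label{eq:kernel}
|W(y,y')|\le c_1^Ne^{-3\alpha|y-y'|},\qquad W\in\WW_N.
\end{equation}

\begin{lemma}\label{lem:radius}
Let $\beta_N:=\sup\{|W(y,y')|:W\in\WW_N,\ y,y'\in\G\}$. For every $p\in[1,\infty]$,
$$\hat\rho:=\lim_{N\to\infty}\beta_N^{1/N}=\lim_{N\to\infty}\gamma_{N,p}^{1/N}=\inf_N\gamma_{N,p}^{1/N}.$$
Moreover, $\|K_{\sigma,h}^N\|_\infty\le\gamma_{N,\infty}$ for all $\sigma$, $h$ and $N$.
\end{lemma}
\begin{proof}
The sequence $\gamma_{N,p}$ is submultiplicative, which gives the last equality. H\"older's inequality, applied to the kernels of the first and last layers, gives $\beta_N\le C\gamma_{N-2,p}$. For $\delta\in(0,1)$, \eqref{eq:kernel} gives $|W(y,y')|\le\beta_N^{1-\delta}c_1^{\delta N}e^{-3\alpha\delta|y-y'|}$, so that $\gamma_{N,p}\le C_\delta\beta_N^{1-\delta}c_1^{\delta N}$ by Young's inequality. Take $N$-th roots, and let $N\to\infty$ and then $\delta\to0$.

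For the second claim, define
\begin{equation}\label{eq:lift}
d_{k,\nu}:=kh_m+\sum_{i<m}\nu_i(h_i-h_m),\qquad\sigma_{k,\nu}:=\sigma(\cdot+d_{k,\nu}).
\end{equation}
Since $d_{k,\nu}-h_i=d_{k-1,\nu-e_i}$, the functions $f_k(\nu,t):=(K_{\sigma,h}^kf)(t+d_{k,\nu})$ satisfy $f_k=\Lambda_{\bs_k}f_{k-1}$. They also satisfy $\|f_k\|_\infty=\|K^k_{\sigma,h}f\|_\infty$.
\end{proof}

\section{Spectral analysis of the cascades}\label{sec:BW}

This section shows that $\hat\rho$ is determined by periodic signals. We use the following facts on Hilbert--Schmidt operators \cite{Simon}. The trace of a product of two or more of them is the cyclic integral of their kernels. The eigenvalues $\mu_j$ of such an operator $F$ satisfy $\sum_j|\mu_j|^2\le\|F\|_{HS}^2$ and $\tr F^k=\sum_j\mu_j^k$ for $k\ge2$. Consequently,
\begin{equation}\label{eq:traces}
|\tr F^k|\le r(F)^{k-2}\|F\|_{HS}^2,\qquad r(F)=\limsup_{k\to\infty}|\tr F^k|^{1/k},
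\end{equation}
the second relation holding because $\sum_{k\ge2}\zeta^k\tr F^k$ extends to a meromorphic function whose poles are the $1/\mu_j$. Recall also that the spectral radius is norm-continuous on compact operators.

\subsection{Periodic signals}

Let $\sigma$ be $P$-periodic, $|z|>e^{-4\alpha P}$ and $\theta\in\mathbb{T}^m$. Multiply the $i$-th term of \eqref{eq:K} by $\theta_i$ and apply the result to functions satisfying $f(t+P)=zf(t)$. This defines an operator $K_{\sigma,h}(z,\theta)$ on $L_2(0,P)$ with the bounded kernel
\begin{equation}\label{eq:perkernel}
\sum_{i=1}^m\theta_i\sum_{l\ge0}z^{-l}\kappa_{\sigma,i}(t,s+h_i-lP).
\end{equation}
Write $K_{\sigma,h}(z):=K_{\sigma,h}(z,\mathbf{1})$ and define
$$\rp:=\sup\big\{r(K_{\sigma,h}(z)):\ P>0,\ \sigma\text{ is $P$-periodic},\ h\in\R^m_{\ge0},\ z\in\mathbb{T}\big\}.$$
We rescale time so that $1\in(\Tmin,\Tmax)$, and fix a signal $\sigma^0$ with $t_k=k$ and a constant mode. Let $B$ be the operator of the layer whose signals all equal $\sigma^0$. It commutes with the translations $(U_uf)(y):=f(y-u)$, $u\in\Z^m\subset\G$.

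\begin{lemma}\label{lem:per}
We have $\rp\le\hat\rho$, and $r(B)\le\rp$ on $L_2(\G)$. There is a $C$ such that
\begin{equation}\label{eq:pertrace}
|\tr K_{\sigma,h}(z,\theta)^N|\le CP\rp^{N-2}
\end{equation}
for all $P\ge1$, all $P$-periodic $\sigma$, all $h$, all $(z,\theta)\in\mathbb{T}^{m+1}$ and all $N\ge3$.
\end{lemma}
\begin{proof}
When $z\in\mathbb{T}$, an eigenfunction of $K_{\sigma,h}(z)$ with a nonzero eigenvalue extends to a bounded eigenfunction of $K_{\sigma,h}$. Hence $\rp\le\hat\rho$ by Lemma \ref{lem:radius}.

Adding $l_iP$ to $h_i$, with $l_i\in\Z_{\ge0}$, multiplies $\theta_i$ by $z^{-l_i}$. If $z\in\mathbb{T}$ is not a root of unity, these factors are dense in $\mathbb{T}$. By continuity, $r(K_{\sigma,h}(z,\theta))\le\rp$ on all of $\mathbb{T}^{m+1}$. For $P\ge1$ and fixed $t$, the kernel \eqref{eq:perkernel} is bounded in $L_1(0,P)$ and in $L_\infty(0,P)$ by constants depending only on the system. So $\|K_{\sigma,h}(z,\theta)\|_{HS}^2\le CP$, and \eqref{eq:pertrace} follows from \eqref{eq:traces}.

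The Fourier transform over $\Z^m$ turns $B$ into multiplication by the continuous family $K_{\sigma^0,0}(z,\theta)$, with $\theta_m=1$, on a torus. At any point of modulus larger than $\rp$, the resolvents of this family exist and are uniformly bounded. Thus $r(B)\le\rp$.
\end{proof}

\subsection{Local changes of the signals}

\begin{definition}
A \emph{defect} of length $N$ is a difference $D=\Lambda_{\bs_N}\cdots\Lambda_{\bs_1}-\Lambda_{\bs'_N}\cdots\Lambda_{\bs'_1}$ in which $\bs_k=\bs_k'$ outside $\{0\}\times[-g,g]$ for every $k$.
\end{definition}

We expand the kernels along paths, as is done for difference equations in \cite{CMS}. A \emph{path} consists of a point $y_0=(\nu_0,a_0)\in\G$ and of $N$ steps $(i_k,s_k)\in\{1,\dots,m\}\times\R_{\ge0}$. Its vertices are $y_k=(\nu_k,a_k):=y_{k-1}+(e_{i_k},s_k)$, its $k$-th \emph{segment} is $\{\nu_k\}\times[a_{k-1},a_k]$, and its \emph{displacement} is $y_N-y_0$. Its \emph{weight} in a cascade with signals $\sigma_{k,\nu}$ is
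$$\kappa_{\sigma_{N,\nu_N},i_N}(a_N,a_{N-1})\cdots\kappa_{\sigma_{1,\nu_1},i_1}(a_1,a_0).$$
The step sequences with a given displacement $v$ carry the counting measure in the $i_k$ times $ds_1\cdots ds_{N-1}$. This measure is invariant under cyclic permutations of the steps, and the integral of the weight is $W(y_0+v,y_0)$.

All coordinates are nondecreasing along a path. Every point $y^*$ of a segment therefore satisfies
\begin{equation}\label{eq:monotone}
|y_N-y^*|+|y^*-y_0|=|y_N-y_0|.
\end{equation}
Only paths meeting $\{0\}\times[-g,g]$ contribute to a defect. So $D(y,y')=0$ unless $|y|+|y'|\le|y-y'|+2g$, and \eqref{eq:kernel} gives
\begin{equation}\label{eq:defect}
|D(y,y')|\le2e^{6\alpha g}c_1^Ne^{-3\alpha(|y|+|y'|)}.
\end{equation}
Let $\HH$ be the Hilbert space with norm $\|e^{\alpha|\cdot|}f\|_2$. On $\HH$, the operator $DU_u$ is unitarily equivalent to the operator on $L_2(\G)$ with kernel $e^{\alpha|y|}D(y,y'+u)e^{-\alpha|y'|}$. Since $|y'+u|+|y'|\ge|u|$, there is a $c_2$ depending only on the system such that
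\begin{equation}\label{eq:crude}
\|DU_u\|_{HS(\HH)}\le c_2^Ne^{-\alpha|u|}.
\end{equation}
The next result is the key step. It compares products of defects with actual periodic delay systems.

\begin{proposition}\label{prop:wind}
Let $D_1,\dots,D_\ell$ be defects whose lengths add up to $N$, and let $u_1,\dots,u_\ell\in\Z^m$. Then the operator $F=D_\ell U_{u_\ell}\cdots D_1U_{u_1}$ on $\HH$ satisfies $r(F)\le2^\ell\rp^N$.
\end{proposition}
\begin{proof}
Let $R:=g+\sum_j|u_j|$. We show that, for $\ell\ge3$,
\begin{equation}\label{eq:goal}
|\tr F|\le C\,2^\ell R^m\rp^{N-2},
\end{equation}
where $C$ depends only on the system. The claim follows by applying \eqref{eq:goal} to the powers $F^k$, for which $R$ grows at most linearly in $k$, and using \eqref{eq:traces}.

\emph{Step 1: the trace as an integral over paths.} Expand the differences and move the translations to the right. This gives $F=\sum_\epsilon\pm W^\epsilon U_{-v}$, with $v:=-\sum_ju_j$. The sum has $2^\ell$ terms, its signs add up to zero, and $W^\epsilon\in\WW_N$. The signals $\sigma^\epsilon_{k,\nu}$ of $W^\epsilon$ do not depend on $\epsilon$ outside the ball $Q_R:=\{y\in\G:|y|\le R\}$. The exponential factors defining $\HH$ cancel in the cyclic integral, which converges absolutely by \eqref{eq:defect}. Hence
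$$\tr F=\int_\G\sum_\epsilon\pm\tr W^\epsilon(y_0+v,y_0)\,dy_0.$$
Let $\mathcal{P}$ be the set of paths with displacement $v$ that have a segment meeting $Q_R$. The weight of any other path does not depend on $\epsilon$. So $\tr F$ is the integral over $\mathcal{P}$ of the signed sum of the traces of the weights. By \eqref{eq:monotone} and $|v|\le R$, the paths in $\mathcal{P}$ stay in $Q_{2R}$.

\emph{Step 2: choice of delays and periodic signals.} Set
$$M:=20R,\qquad H:=M^m,\qquad\pi(\nu,t):=t+\sum_{i<m}\nu_iM^i,$$
$$h_i:=H+\pi(e_i,0),\qquad P:=NH+\pi(v).$$
Consider the windows
$$I_{k,\nu}:=kH+\pi(\nu,0)+[-3R,3R],\qquad1\le k\le N,\quad|\nu|\le2R,$$
and call $k$ the level of $I_{k,\nu}$. The numbers $\pi(\nu,0)$ are distinct multiples of $M$, so two windows of the same level are at least $14R$ apart. Since $|\pi(y)|\le M^{m-1}|y|$, the windows of level $k$ lie within $H/4$ of $kH$, and $|P-NH|\le H/20$. All the windows are therefore at least $g$ apart on $\R/P\Z$.

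By Lemma \ref{lem:glue}, there are $P$-periodic signals $\sigma^\epsilon$ that equal $\sigma^\epsilon_{k,\nu}(\cdot-kH-\pi(\nu,0))$ on $I_{k,\nu}$ and do not depend on $\epsilon$ outside the windows. Indeed, we fill the gaps for one $\epsilon$ by part (b). By part (a) the same filling works for the others, because the values at the endpoints of the windows agree. The value $\sigma^\epsilon(t)$ can depend on $\epsilon$ only if $t\in kH+\pi(Q_R)$ modulo $P$ for some $k\in\{1,\dots,N\}$.

\emph{Step 3: traces on the circle.} A \emph{loop} consists of a point $\tau_0\in\R/P\Z$ and of $N$ steps with displacement $v$. Put $\tau_k:=\tau_{k-1}+h_{i_k}+s_k$. The increments add up to $P$, so the loop closes. Its segments are the arcs $[\tau_k-s_k,\tau_k]$, and its weight is
$$\kappa_{\sigma^\epsilon,i_N}(\tau_N,\tau_N-s_N)\cdots\kappa_{\sigma^\epsilon,i_1}(\tau_1,\tau_1-s_1).$$
Let $\Theta^\epsilon$ be the integral of the trace of this weight over all loops. Insert \eqref{eq:perkernel}, with $\theta_m=1$, in the cyclic integral for $\tr K_{\sigma^\epsilon,h}(z,\theta)^N$. The power of $z^{-1}$ counts the turns around the circle, and the power of $\theta_i$ counts the steps using the delay $h_i$. Thus $\Theta^\epsilon$ is the Fourier coefficient of $z^{-1}\theta_1^{v_1}\cdots\theta_{m-1}^{v_{m-1}}$ in this trace. By \eqref{eq:pertrace},
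\begin{equation}\label{eq:Theta}
|\Theta^\epsilon|\le CP\rp^{N-2}.
\end{equation}

\emph{Step 4: comparison.} Map a path in $\mathcal{P}$ to the loop with the same steps and $\tau_0=\pi(y_0)$. Then $\tau_k=kH+\pi(y_k)$, and the $k$-th segment of the loop lies in $I_{k,\nu_k}$. This map is injective and preserves the measure and the weights. Let $\mathcal{P}'$ be its image. Relabelling a loop cyclically preserves the measure and the trace of the weight. The $N$ relabellings of $\mathcal{P}'$ are disjoint, because their first segments lie in windows of different levels.

Suppose that the weight of a loop depends on $\epsilon$. Then one of its segments contains a point $kH+\pi(y^*)$ with $y^*\in Q_R$. Relabel the loop so that this is the $k$-th segment. Take the path with the same steps whose $k$-th segment contains $y^*$ at the corresponding position. This path belongs to $\mathcal{P}$ and is mapped to the relabelled loop. The signed sum of the weights thus vanishes outside the $N$ relabellings of $\mathcal{P}'$, and
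$$\sum_\epsilon\pm\Theta^\epsilon=N\tr F.$$
Together with \eqref{eq:Theta} and $P/N\le2(20R)^m$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{A Berger--Wang formula}

We use the following theorem of Shulman and Turovskii \cite{ST}; see also \cite[Theorem 1.3]{Morris}. If $\mathcal{M}$ is a norm-precompact set of compact operators on a Banach space and $\mathcal{M}^\ell$ is the set of its products of length $\ell$, then
\begin{equation}\label{eq:ST}
\lim_{\ell\to\infty}\sup_{F\in\mathcal{M}^\ell}\|F\|^{1/\ell}=\limsup_{\ell\to\infty}\sup_{F\in\mathcal{M}^\ell}r(F)^{1/\ell}.
\end{equation}

\begin{lemma}\label{lem:cc}
Let $\mathcal{M}$ be a set of operators on $\HH$ such that $\{Ef:E\in\mathcal{M},\|f\|_\HH\le1\}$ is relatively compact. If all products of elements of $\mathcal{M}$ have spectral radius at most one, then there is a $C$ such that $\|F\|\le C2^\ell$ for all $\ell$ and all $F\in\mathcal{M}^\ell$.
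\end{lemma}
\begin{proof}
Choose increasing finite-rank orthogonal projections $\Pi_j$, with $\Pi_0=0$, such that $\|(I-\Pi_j)E\|\le8^{-j}$ for all $E\in\mathcal{M}$ and $j\ge1$. Put
$$S:=\sum_{j\ge0}2^{-j}(\Pi_{j+1}-\Pi_j),\qquad E':=\sum_{j\ge0}4^j(\Pi_{j+1}-\Pi_j)E.$$
Then $S$ is compact, the $E'$ are uniformly bounded, and $E=S^2E'$. The set of operators $SE'S$ is precompact, since it is uniformly approximated by its compressions to the ranges of the $\Pi_j$. Its products have the same spectral radii as the corresponding products in $\mathcal{M}$. Apply \eqref{eq:ST} to this set and use $E_\ell\cdots E_1=S(SE_\ell'S)\cdots(SE_2'S)SE_1'$.
\end{proof}

\begin{theorem}[Berger--Wang formula]\label{th:BW}
If the nominal system is stable, then $\hat\rho=\rp$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:per}, it suffices to prove that $\hat\rho\le\rho$ for every $\rho>\rp$. Choose $\rho_0\in(\rp,\rho)$ and $\delta\in(0,1)$ such that $\rho_1:=\rho_0^{1-\delta}c_2^\delta<\rho$. Put $\eta:=\alpha\delta/2$ and $Z:=\sum_{u\in\Z^m}e^{-\eta|u|}$. Then fix an integer $L\ge2$, on which $Z$ does not depend, and define
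$$\mathcal{M}:=\Big\{\tfrac12\rho^{-L(j+1)}e^{\eta|u|}DB^{Lj}U_u:\ D\text{ a defect of length }L,\ j\ge0,\ u\in\Z^m\Big\}.$$

\emph{Step 1: Lemma \ref{lem:cc} applies to $\mathcal{M}$.} The operator $DB^{Lj}$ is a defect of length $L(j+1)$. Let $F$ be a product of $\ell$ operators $DB^{Lj}U_u$ with total length $N$. The weighted geometric mean of the bounds given by Proposition \ref{prop:wind} and \eqref{eq:crude} yields
$$r(F)\le(2^\ell\rho_0^N)^{1-\delta}\big(c_2^Ne^{-\alpha\sum_i|u_i|}\big)^\delta\le2^\ell\rho_1^Ne^{-2\eta\sum_i|u_i|}.$$
So all products in $\mathcal{M}$ have spectral radius at most one.

By \eqref{eq:defect}, the defects of length $L$ are uniformly bounded from $L_2(\G)$ to $\HH$. Since $r(B)<\rho_0$, we get $\|DB^{Lj}U_u\|_\HH\le C_L\rho_0^{L(j+1)}$. Interpolating again with \eqref{eq:crude} gives
$$\|DB^{Lj}U_u\|_\HH\le C_L\rho_1^{L(j+1)}e^{-2\eta|u|}.$$
The elements of $\mathcal{M}$ thus tend to zero, uniformly in $D$, as $j+|u|\to\infty$. It remains to check that the functions $Df$ with $\|f\|_2\le1$ form a relatively compact subset of $\HH$. They are bounded by $C_Le^{-3\alpha|y|}$. Each of their components is the difference of two responses of the nominal system to inputs bounded in $L_2$. By Assumption \ref{ass}, the number of nontrivial jumps per unit time is bounded, so these components have uniformly bounded variation on bounded intervals. Helly's selection theorem and dominated convergence give the required compactness.

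\emph{Step 2: decomposition of a cascade.} Let $W\in\WW_L$, and order $\Z^{m-1}$ lexicographically. For $v=(\nu,j)\in\Z^m$, define $W^{(v)}\in\WW_L$ by modifying each layer as follows. The signals at the sites before $\nu$ are kept, and those at the sites after $\nu$ are replaced by $\sigma^0$. The signal at $\nu$ is replaced by one that equals it on $(-\infty,j]$ and equals $\sigma^0$ on $[j+g,\infty)$. Then $W^{(\nu,j)}-W^{(\nu,j-1)}=U_vD_vU_{-v}$ for a defect $D_v$ of length $L$.

The value of a kernel at a given $(y,y')$ involves finitely many sites and a bounded time interval. The sum over $j$, and then the sum over $\nu$, therefore telescope:
\begin{equation}\label{eq:telescope}
W=B^L+\sum_{v\in\Z^m}U_vD_vU_{-v}.
\end{equation}
By \eqref{eq:defect}, the norms of the kernels in this sum add up to at most $C_Le^{-2\alpha|y-y'|}$. Products of such sums can thus be expanded term by term.

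\emph{Step 3: long cascades.} Split $W\in\WW_{Lk}$ into $k$ blocks of length $L$ and expand each by \eqref{eq:telescope}. Since $B$ commutes with the $U_v$, a term with $\ell$ defects, located at $v_1,\dots,v_\ell$, has the form
$$B^{Lj_{\ell+1}}U_{v_\ell}\,(D_\ell B^{Lj_\ell}U_{u_\ell})\cdots(D_1B^{Lj_1}U_{u_1}),$$
where $u_i=v_{i-1}-v_i$, $v_0=0$ and $\ell+\sum_ij_i=k$. By Step 1 and $r(B)<\rho$, its norm from $\HH$ to $L_2$ is at most $C_L4^\ell\rho^{Lk}e^{-\eta\sum_i|u_i|}$. Summing over the locations and over the choice of the $\ell$ blocks gives
$$\|W\|_{\HH\to L_2}\le C_L\rho^{Lk}\sum_{\ell=0}^k\binom k\ell(4Z)^\ell=C_L\rho^{Lk}(1+4Z)^k.$$
In the definition of $\beta_{Lk+2}$, translation invariance allows us to take $y'=0$. The columns of the first kernel are then bounded in $\HH$, and the rows of the last kernel are bounded in $L_2$. Hence $\beta_{Lk+2}\le C_L\rho^{Lk}(1+4Z)^k$ for all $k$, so that $\hat\rho\le\rho(1+4Z)^{1/L}$. Letting $L\to\infty$ completes the proof.
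\end{proof}

\section{Impulsive and switched linear systems with delays}\label{sec:delay}

\subsection{The stability threshold}

Perturbations below act on $(A,G_1,\dots,G_m)$ and are measured in the uniform norm.

\begin{proposition}\label{prop:cont}
Nominal stability is an open property, and $\hat\rho$ is continuous on the set of nominally stable systems.
\end{proposition}
\begin{proof}
By Gronwall's inequality, a perturbation of $A$ of size $\varepsilon$ changes $\Phi_\sigma(t,s)$ by at most $c_0(e^{c_0\varepsilon(t-s)}-1)e^{-4\alpha(t-s)}$. This proves openness. It also shows that $\Lambda_{\bs}$, uniformly in $\bs$, and $K_{\sigma,h}(z)$, for $z\in\mathbb{T}$, depend continuously on the data. So $\hat\rho=\inf_N\gamma_{N,\infty}^{1/N}$ is upper semicontinuous and $\rp$ is lower semicontinuous. They coincide by Theorem \ref{th:BW}.
\end{proof}

\begin{theorem}[Threshold and growth rate]\label{th:threshold}
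Assume that the nominal system is stable.
\begin{enumerate}[(a)]
\item If $\hat\rho<1$, then \eqref{eq:sys} is stable for all $h\in\R^m_{\ge0}$.
\item For every $\rho\in(0,\hat\rho)$, there is an $h^0\in\R^m_{\ge0}$ with the following property. For all large enough $H$, the system with delays $h^0+H\mathbf{1}$ has, for some periodic signal, a Floquet solution with exponent larger than $H^{-1}\log\rho$. In particular, if $\hat\rho>1$, there are delays and a periodic signal with an exponentially growing solution.
\item If $m=1$, then $\lim_{h\to\infty}h\lambda(h)=\log\hat\rho$, where $\log0=-\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $N$ with $\gamma_{N,\infty}<1$, and let $\tilde x$ be a solution with $w=0$, replaced by zero for $t\le0$. Variation of constants gives $\tilde x=K_{\sigma,h}\tilde x+f$ with $\|f\|_\infty\le C\sup|\phi|$. Hence $\tilde x=K_{\sigma,h}^N\tilde x+\sum_{j<N}K_{\sigma,h}^jf$. By causality and Lemma \ref{lem:radius},
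$$\sup_{s\le t}|\tilde x(s)|\le\gamma_{N,\infty}\sup_{s\le t}|\tilde x(s)|+C\sup|\phi|,$$
so the solutions are bounded uniformly in $\sigma$. The function $e^{\varepsilon t}x(t)$ solves the system with matrices $A+\varepsilon I$ and $e^{\varepsilon h_i}G_i$. For fixed $h$ and small $\varepsilon>0$, the same argument applies to that system by Proposition \ref{prop:cont}. Thus $\lambda(h)\le-\varepsilon$.

(b) By Theorem \ref{th:BW}, there are a $P$-periodic $\sigma$, delays $h^0$ and $z_0\in\mathbb{T}$ such that $K_{\sigma,h^0}(z_0)$ has an eigenvalue $\mu$ with $|\mu|>\rho$. Since $\Tmin<\Tmax$, one dwell-time per period can be slightly lengthened or slightly shortened. This gives a $P'$-periodic signal $\sigma'$ for every $P'$ in a one-sided neighborhood of $P$. Every large $H$ can be written as $H=lP'$ with $l$ an integer and $P'$ in this neighborhood, in such a way that $P'\to P$ as $H\to\infty$.

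Let $z_l$ be an $l$-th root of unity closest to $z_0$, and put $z=z_le^{\zeta/l}$. Since $H$ is a multiple of the period,
$$K_{\sigma',h^0+H\mathbf{1}}(z)=z^{-l}K_{\sigma',h^0}(z)=e^{-\zeta}K_{\sigma',h^0}(z_le^{\zeta/l}).$$
Extend the kernels \eqref{eq:perkernel} by zero to $(0,2P)^2$. By dominated convergence, the right-hand side tends to $e^{-\zeta}K_{\sigma,h^0}(z_0)$ in Hilbert--Schmidt norm as $H\to\infty$, locally uniformly in $\zeta$. The regularized determinant $\det_2(I-F)$ is holomorphic on the Hilbert--Schmidt class and vanishes exactly when $1$ is an eigenvalue of $F$ \cite{Simon}. The limit $\det_2(I-e^{-\zeta}K_{\sigma,h^0}(z_0))$ vanishes at $\zeta=\log\mu$ and tends to one as $\operatorname{Re}\zeta\to\infty$. By Hurwitz's theorem, for large $H$ there is a $\zeta$ with $\operatorname{Re}\zeta>\log\rho$ for which $K_{\sigma',h^0+H\mathbf{1}}(z)$ has the eigenvalue $1$. The eigenfunction is a Floquet solution with exponent $\log|z|/P'=\operatorname{Re}\zeta/H$.

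(c) Statement (b) gives $\liminf_{h\to\infty}h\lambda(h)\ge\log\hat\rho$. Let $\rho>\hat\rho$. The function $\rho^{-t/h}x(t)$ solves the system with matrices $A-h^{-1}(\log\rho)I$ and $G_1/\rho$. As $h\to\infty$, these tend to $A$ and $G_1/\rho$, whose radius is $\hat\rho/\rho<1$. By Proposition \ref{prop:cont} and (a), $h\lambda(h)\le\log\rho$ for large $h$.
\end{proof}

Hence $1/\hat\rho$ is the exact delay-independent gain margin of the delayed terms. Both behaviors occur at $\hat\rho=1$, as the equations $\dot x(t)=-x(t)\pm x(t-h)$ show.

For a single delay, the same margin protects against distributed delays. In this sense, pure delays are the worst case among these uncertainties.

\begin{corollary}
Let $m=1$, and assume that the nominal system is stable and $\hat\rho<1$. Then the system remains stable when $x(t-h)$ is replaced by $\int_{[0,\bar h]}x(t-s)\,d\mu(s)$, for any $\bar h<\infty$ and any scalar signed measure $\mu$ of total variation at most one.
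\end{corollary}
\begin{proof}
The $N$-th power of the new loop operator is the integral of $K_{\sigma,s_N}\cdots K_{\sigma,s_1}$ against $\mu^{\otimes N}$. Each such product is a cascade composed with a time shift, so this power has norm at most $\gamma_{N,\infty}$. The proof of Theorem \ref{th:threshold}(a) now applies, since $e^{\varepsilon s}d\mu(s)$ has total variation at most $e^{\varepsilon\bar h}$.
\end{proof}

\subsection{Worst-case performance}

Let $\Gamma\in[0,\infty]$ be the supremum, over all signals and all delays, of the $L_1$-gain of \eqref{eq:sys} from $w$ to $x$ with $\phi=0$. Given $w\in L_1(\R)$, a signal $\sigma_{0,0}$ and layers $\bs_1,\bs_2,\dots$, define
$$x_0(0,t):=\int_{-\infty}^t\Phi_{\sigma_{0,0}}(t,s)w(s)\,ds,\qquad x_0(\nu,\cdot):=0\ \text{ for }\nu\ne0,\qquad x_k:=\Lambda_{\bs_k}x_{k-1}.$$
Let $\Gamma_N$ be the supremum of $\sum_{k=0}^N\|x_k\|_1$ over all these signals and all $\|w\|_1\le1$.

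\begin{proposition}\label{prop:gain}
We have $\Gamma<\infty$ if and only if the nominal system is stable and $\hat\rho<1$. In that case,
$$\Gamma_N\le\Gamma\le\Gamma_N+\Gamma_0\sum_{k>N}\gamma_{k,1},$$
so $\Gamma_N$ converges geometrically to $\Gamma$.
\end{proposition}
\begin{proof}
Assume first that the nominal system is stable. With the layers \eqref{eq:lift}, the Volterra series of the solution is
\begin{equation}\label{eq:series}
x(t)=\sum_{k\ge0}\ \sum_{\nu\ge0,\,|\nu|\le k}x_k(\nu,t-d_{k,\nu}).
\end{equation}
This gives the upper bound, which is finite if $\hat\rho<1$.

For the lower bound, fix $N$, the signals defining $x_0,\dots,x_N$, and $w$. By density and translation, we may assume that $w$ is supported in $[0,R]$. Take $h_m=M^m$ and $h_i=M^m+M^i$ for $i<m$, with $M$ a large integer. The shifts $d_{k,\nu}$ in \eqref{eq:series} with $k\le N$ are then at least $M$ apart, and the remaining shifts exceed them by at least $M$. Choose $\sigma$ so that it reproduces the prescribed signals on the windows $d_{k,\nu}+[0,R]$, $k\le N$. On each window, the corresponding term of \eqref{eq:series} is the prescribed one, by causality. The terms with $k>N$ vanish there, and the finitely many others tend uniformly to zero as $M\to\infty$ by exponential decay. Letting $M\to\infty$ and then $R\to\infty$ gives $\Gamma_N\le\Gamma$.

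Now assume that $\Gamma<\infty$. We use Datko's argument \cite{Datko} twice. Letting the delays tend to infinity and concentrating $w$ just before $s$ gives $\int_s^\infty|\Phi_\sigma(t,s)\xi|\,dt\le\Gamma|\xi|$ for every vector $\xi$. Transition matrices over intervals of length at most one are uniformly bounded, so this implies $|\Phi_\sigma(t,s)|\le C$ for all $t\ge s$. Then $(t-s)|\Phi_\sigma(t,s)\xi|\le C\Gamma|\xi|$, and the nominal system is stable.

Each component of $\Lambda_{\bs_1}f$ is a nominal response. Summing the bound $\Gamma_N\le\Gamma$ over the sites gives $\sum_{k\ge1}\|\Lambda_{\bs_k}\cdots\Lambda_{\bs_1}f\|_1\le c\|f\|_1$ for some $c\ge1$ and all layers. In particular, every cascade has norm at most $c$, and
$$N\|\Lambda_{\bs_N}\cdots\Lambda_{\bs_1}f\|_1\le c\sum_{k=1}^N\|\Lambda_{\bs_k}\cdots\Lambda_{\bs_1}f\|_1\le c^2\|f\|_1.$$
Thus $\gamma_{N,1}<1$ for large $N$, and $\hat\rho<1$.
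\end{proof}

\subsection{Necessary and sufficient conditions}

The next result does not assume nominal stability.

\begin{theorem}[Strong delay-independent stability]\label{th:main}
Let Assumption \ref{ass} hold and let $p\in[1,\infty]$. The following statements are equivalent:
\begin{enumerate}[(a)]
\item Every system in some neighborhood of \eqref{eq:sys} is stable for all $h\in\R_{\ge0}^m$.
\item In some neighborhood of \eqref{eq:sys}, no system has a Floquet solution with a positive exponent, for any periodic signal and any delays.
\item The nominal system is stable and $\hat\rho<1$.
\item The nominal system is stable and $\gamma_{N,p}<1$ for some $N\ge1$.
\item The $L_1$-gain from $w$ to $x$ is bounded uniformly in the signals and the delays.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (c), (d) and (e) are equivalent by Lemma \ref{lem:radius} and Proposition \ref{prop:gain}. Statement (c) implies (a) by Proposition \ref{prop:cont} and Theorem \ref{th:threshold}(a), and (a) clearly implies (b).

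Assume (b), and suppose that the nominal system is not stable. Fix a small $\varepsilon>0$, and let $\Phi^\varepsilon_\sigma$ be the nominal transition matrix for $A+\varepsilon I$. Let $(b_q)_{q\in\mathcal{Q}}$ be the standard basis of $\R^{\mathcal{Q}}$. Consider the bounded set of matrices
$$(b_{q_{k-1}}b_{q_{j-1}}^T)\otimes\Phi^\varepsilon_\sigma(t_k,t_j),\qquad1\le t_k-t_j\le1+\Tmax,$$
where $\sigma$ ranges over all signals. Its nonzero products correspond to concatenations of pieces of signals. If its joint spectral radius were at most one, $\Phi_\sigma^\varepsilon$ would grow subexponentially, uniformly in $\sigma$, and the nominal system would be stable. By \eqref{eq:ST}, some product therefore has an eigenvalue $z_0$ with $|z_0|>1$. Its initial and final modes must agree, so $z_0$ is a monodromy eigenvalue for a periodic signal, of period $P$ say.

For this signal, let $\Psi(\zeta)$ be the monodromy matrix of the delay-free impulsive system with flow matrix $A+\varepsilon I+\zeta\sum_iG_i$. When all the delays equal $lP$, every nonzero root of $\det(zI-\Psi(z^{-l}))$ gives a Floquet solution of the delay system with $A+\varepsilon I$. Near $z_0$, this function converges uniformly to $\det(zI-\Psi(0))$ as $l\to\infty$. By Hurwitz's theorem it has a root with $|z|>1$, which contradicts (b).

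So the nominal system is stable. If $\hat\rho\ge1$, the system with matrices $(1+\varepsilon)G_i$ has radius larger than one, and Theorem \ref{th:threshold}(b) again contradicts (b). Hence (c) holds.
\end{proof}

\subsection{Computational considerations}

For $p=1$, the triangle inequality shows that it is enough to consider inputs supported at the site $\nu=0$. So $\gamma_{N,1}$ is the gain of a finite-dimensional, delay-free system made of $\binom{N+m}{m}-1$ copies of the nominal one, each with its own timer. Theorem \ref{th:BW} states that both bounds in
$$r(K_{\sigma,h}(z))\le\hat\rho\le\gamma_{N,1}^{1/N},\qquad\sigma\text{ periodic},\quad z\in\mathbb{T},$$
can be made arbitrarily tight. Since $K_{\sigma,h}(z)$ is continuous in $h$, the delays on the left can be taken to be rational multiples of the period. The eigenvalue problem then reduces to a boundary value problem for an ordinary impulsive system. No rate of convergence is claimed for these two bounds. Example \ref{ex:jsr} shows that evaluating $\hat\rho$ is at least as hard as evaluating the joint spectral radius of a finite set of matrices.

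\subsection{Examples}

\begin{example}
With one mode, constant matrices, $A$ Hurwitz stable and identity jumps, all layers act as the same convolution operator. Its spectral radius is the left-hand side of \eqref{eq:sweep}, so Theorem \ref{th:main} reduces to the frequency-sweeping test.
\end{example}

\begin{example}\label{ex:jsr}
Consider the switched system $\dot x(t)=-x(t)+F_{q(t)}x(t-h)$, where $q(t)$ is the active mode, under any minimum dwell-time. Let $\varphi_N:=\max|F_{q_N}\cdots F_{q_1}|$. The kernel of a cascade of length $N$ is bounded by $\varphi_Ne^{-(t-s)}(t-s)^{N-1}/(N-1)!$, so $\gamma_{N,\infty}\le\varphi_N$. Constant modes and constant inputs give equality. Thus $\hat\rho$ is the joint spectral radius of $\{F_q\}$, whatever the dwell-time. Take
$$F_1=\begin{bmatrix}0&\beta\\0&0\end{bmatrix},\qquad F_2=\begin{bmatrix}0&0\\-\beta&0\end{bmatrix},\qquad1<\beta<2.$$
Each mode is stable for all delays. The zero-delay system is stable under arbitrary switching, with Lyapunov function $|x|^2$. Yet $\hat\rho=\beta$, and hence $\lambda(h)\sim h^{-1}\log\beta>0$. However large the dwell-time is, the system is unstable for all sufficiently large delays.
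\end{example}

\section{Conclusion and future works}

Under Assumption \ref{ass}, strong delay-independent stability of linear impulsive and switched systems has been characterized by nominal stability and the single inequality $\hat\rho<1$. The input/output approach is therefore exact once the loop is iterated, and periodic signals detect every instability beyond the threshold. Several questions remain. Constant dwell-times are excluded, since Lemma \ref{lem:glue}(b) fails for them. The model of \cite{Briat} also contains a delay in the jump map, counted in impulses. Under a range dwell-time, a fixed delay of this kind can be absorbed in the state. Stability independently of both kinds of delays is not covered, because the two delay operators do not commute. Finally, an explicit rate for the convergence of $\gamma_{N,p}^{1/N}$ to $\hat\rho$ would be useful for computation and design.

\end{document}
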